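\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RM}{\mathcal{RM}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\prob}[1]{\operatorname{Prob}\left(#1\right)}
\newcommand{\etal}{\emph{et al.}}

\title{A Short Analysis of Bee-Identification\\ with Reed-Muller Codes of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

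\begin{document}
\maketitle

\begin{abstract}
In the bee-identification problem, all $M$ words of a code pass through a noisy channel and the receiver must pair the shuffled outputs with their inputs.
Kiah, Vardy and Yao (2022) gave joint decoders for this task and bounded their running times for Reed-Muller codes of fixed order $r$.
On the binary erasure channel with fixed erasure probability $p<1$, the expected time is $M^{1+o(1)}$ for $r\ge2$ and $M^{2+o(1)}$ for $r=1$.
On the binary symmetric channel with fixed crossover probability $p<2^{-r}$, their list-based decoder takes $M^{2+o(1)}$ time and is asymptotically as reliable as exact joint decoding.
Their proof of the second result invokes the theorem that these codes have constant list size up to their minimum distance.

We derive both results from two elementary lemmas, which we prove in full.
The first is a union bound that serves both channels.
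The second is a crude list-size estimate, obtained from one majority vote in the manner of Kaufman, Lovett and Porat.
The same proof extends the result for the binary symmetric channel to every fixed $p<1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that each of the $M$ bees in a hive wears its own barcode.
A photograph of the hive shows every barcode, but with errors and in no particular order, and we wish to tell which bee is which.
Tandon \etal~\cite{TTV} formalized this task as the \emph{bee-identification problem}.
They showed that decoding the barcodes \emph{jointly} gives a better error exponent than decoding them one at a time.

On its face, joint decoding is a search over $M!$ permutations.
Kiah \etal~\cite{KVY} recognized it as a bipartite matching problem, and so obtained polynomial-time decoders for the binary erasure channel (BEC) and the binary symmetric channel (BSC).
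They then proved that the decoders become much faster when the barcodes form a Reed-Muller code of fixed order $r$ \cite[Theorems 4 and 8]{KVY}.
This result is the subject of the present paper.

For the BEC, their proof develops a peeling algorithm, justifies it with alternating cycles, and bounds its work through the distance enumerator.
For the BSC, it relies on the theorem that a ball of fixed relative radius below $2^{-r}$ holds a bounded number of codewords.
This is quoted from Bhowmick and Lovett~\cite{BL}, who use higher-order Fourier analysis.
The binary case is due to Gopalan \etal~\cite{GKZ}, who use local list decoding.
On both channels, the cases $r=1$ and $r\ge2$ are treated separately.

We show that much less is needed.
First, at any fixed noise level ($p<1$ on the BEC, $p<1/2$ on the BSC), each output points unambiguously to its own input, except with probability smaller than every power of $1/M$.
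Hence \emph{any} polynomial-time procedure may handle the exceptions.
Second, the worst-case bound for the BSC only requires lists of size $M^{o(1)}$.
This weaker property has a very short proof, which works for all $r\ge1$ and every fixed relative radius below $1/2$.

The list-size estimate itself is known.
For $r\ge2$, its order of growth was found by Kaufman \etal~\cite{KL,KLP}.
From them we borrow the idea of recovering a codeword by a majority over a few derivatives (see also Bogdanov and Viola~\cite{BV}).
Guessing a little information about a codeword and then voting goes back to Goldreich and Levin~\cite{GL}, who treated $r=1$.
Our contribution is the observation that such an estimate suffices, together with a short proof that is uniform in $r$.

We close this introduction with some related work.
Chrisnata \etal~\cite{CKVY} and Singhvi \etal~\cite{SBKY} carried the matching approach to DNA storage, where each input is read several times.
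Here, as in \cite{KVY}, each input is read once.

\section{Problem Definition}\label{sec:problem}

Write $[M]\triangleq\{1,\ldots,M\}$. Let $d_H$ denote Hamming distance and $\supp(\vc)$ the support of a word $\vc$.
Every word of a code $\cC=\{\vx_1,\ldots,\vx_M\}\subseteq\bbF_2^n$ is sent through a ${\rm BEC}(p)$ or a ${\rm BSC}(p)$, so each bit is independently erased or flipped with probability $p$.
The receiver sees $\vy_1,\ldots,\vy_M$, where $\vy_{\sigma(i)}$ is the output of $\vx_i$, and must find the unknown permutation $\sigma$.
We regard permutations as perfect matchings between codewords and outputs.

The Reed-Muller code $\RM(r,m)$ consists of the functions $\bbF_2^m\to\bbF_2$ of degree at most $r$.
It is linear, with length $n=2^m$, minimum distance $d=2^{m-r}$ and size $M=2^k$, where $k=\sum_{i=0}^r\binom mi$ (see \cite{MS}).
Unless stated otherwise, $\cC=\RM(r,m)$ with $r\ge1$ fixed and $m\to\infty$.
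Implied constants may depend on all fixed parameters.
Set $K\triangleq|\RM(r-1,m)|$.
Since $m<k=\Theta(m^r)$ and $\log K=O(m^{r-1})$, we have
\begin{equation}\label{eq:sizes}
K=M^{o(1)},\qquad n\le M,\qquad\text{and}\qquad n=M^{o(1)}\ \text{ if } r\ge2.
\end{equation}
Since $d$ is exponential in $m$, we also have
\begin{equation}\label{eq:decay}
M^{b}e^{-\delta d}\to0\qquad\text{for all fixed } b,\delta>0.
\end{equation}

Operations on integers of $O(\log M)$ bits have unit cost.
We fix a $k\times n$ generator matrix $G$ and index the codeword $uG$ by its message $u\in\bbF_2^k$.
If the codebook is supplied in another order, Gaussian elimination finds all the messages in $O(Mnk^2)$ time, which is within the bounds of both theorems below.

\subsection{Our Contributions}

We prove the following for Reed-Muller codes of fixed order $r\ge1$ and every $\epsilon>0$. The decoders are those of \cite{KVY}.
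\begin{itemize}
\item On the BEC with fixed $p<1$, the Joint Erasure Decoding Identifier (JEDI) can be run in expected time $O(M^{1+\epsilon})$ if $r\ge2$, and $O(M^{2+\epsilon})$ if $r=1$ (Theorem~\ref{thm:bec}). This is \cite[Theorem 4]{KVY}.
\item On the BSC with fixed $p<1/2$, the Joint List Decoding Identifier (JLDI), with any fixed relative radius strictly between $p$ and $1/2$, has worst-case time $O(M^{2+\epsilon})$ and finds $\sigma$ with probability tending to one (Theorem~\ref{thm:bsc}). This contains \cite[Theorem 8]{KVY}, where $p<2^{-r}$.
\end{itemize}
The permanent-based error estimates in \cite[Section V]{KVY} are a separate topic and we do not revisit them.

\subsection{Standard Tools and Light Noise}

We use three textbook facts.
\begin{enumerate}[(F1)]
\item \emph{Hoeffding's inequality}~\cite{Hoeffding}. Suppose that $w$ independent events each have probability at most $\alpha$, and let $\beta>\alpha$. Then at least $\beta w$ of them occur with probability at most $e^{-2(\beta-\alpha)^2w}$.
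\item \emph{The Hungarian method}~\cite{Kuhn,FT}. In a bipartite graph with $M$ nodes on each side and $E$ edges of nonnegative cost, one can find a minimum-cost perfect matching, or report that no perfect matching exists, in $O(ME+M^2\log M)$ time.
\item \emph{The fast Hadamard transform}~\cite{MS}. Given $F:\bbF_2^k\to\mathbb{Z}$, the sums $\widehat F(u)=\sum_{g}F(g)(-1)^{u\cdot g}$ for all $u\in\bbF_2^k$ can be computed with $k2^k$ additions and subtractions.
\end{enumerate}

One event governs both channels.
Let $N_i$ be the set of positions of $\vx_i$ that the channel erases or flips.

\begin{definition}
The noise is \emph{$\rho$-light} if $|N_i\cap\supp(\vc)|<\rho\,|\supp(\vc)|$ for all $i\in[M]$ and all nonzero $\vc\in\cC$.
\end{definition}

The next lemma is a form of the usual union bound for independent decoding (compare \cite{TTV}).

\begin{lemma}\label{lem:light}
If $p<\rho\le1$, then the noise fails to be $\rho$-light with probability at most $M^2e^{-2(\rho-p)^2d}$.
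\end{lemma}

\begin{proof}
There are fewer than $M^2$ pairs $(i,\vc)$. Apply (F1) to each, with $w=|\supp(\vc)|\ge d$.
\end{proof}

\section{Joint Erasure Decoding Identifier}\label{sec:jedi}

We begin with the BEC, for which Kiah \etal{} proposed the following decoder.

\vspace{2mm}
\noindent\textbf{Joint Erasure Decoding Identifier (JEDI)} \cite{KVY}.

\noindent\textsc{Input}: The code $\cC$ and the outputs $\vy_1,\ldots,\vy_M\in\{0,1,?\}^n$.

\noindent\textsc{Output}: The permutation $\sigma$, or \textsc{Failure}.
\begin{enumerate}[(1)]
\item Form the bipartite graph $\cG$ that joins each output to every codeword agreeing with its unerased bits.
\item If $\cG$ has exactly one perfect matching, return it. Otherwise, return \textsc{Failure}.
\end{enumerate}
\vspace{2mm}

A naive implementation of Step 2 is enough for us.
The graph $\cG$ always contains the matching $\sigma$, so if it has just $M$ edges, we return them.
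Otherwise, we find a perfect matching by (F2).
It is unique if and only if deleting any one of its edges leaves no perfect matching, which we decide with $M$ more calls to (F2).
We shall use only the following property.
\begin{quote}
$(\ast)$\quad Step 2 takes $O(M)$ time when $\cG$ has exactly $M$ edges, and $M^{O(1)}$ time always.
\end{quote}
The peeling implementation in \cite{KVY} also satisfies $(\ast)$, so our analysis applies to it as well.

\subsection{Reed-Muller Codes}

\begin{theorem}\label{thm:bec}
Fix $r\ge1$ and $0\le p<1$, and send $\RM(r,m)$ through a ${\rm BEC}(p)$.
If Step 1 uses Gaussian elimination and Step 2 satisfies $(\ast)$, then JEDI takes $O(Mn\log^2M)$ expected time.
For every $\epsilon>0$, this is $O(M^{1+\epsilon})$ if $r\ge2$, and $O(M^{2+\epsilon})$ if $r=1$.
\end{theorem}

\begin{proof}
The neighbors of an output $\vy$ are given by the solutions $u$ of the equations $(uG)(v)=\vy(v)$, one for each unerased position $v$.
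This is a linear system with $k$ unknowns and at most $n$ equations.
Gaussian elimination lists its solutions in $O(nk^2)$ time, plus $O(k^2)$ time per solution.
In particular, as $n\le M$, JEDI always halts in $M^{O(1)}$ time.

Suppose that the noise is $1$-light.
Then, for every nonzero $\vc\in\cC$, the word $\vx_i+\vc$ differs from $\vy_{\sigma(i)}$ in an unerased position.
So each output has one neighbor, $\cG$ has $M$ edges, and JEDI halts in $O(Mnk^2)$ time.
By Lemma~\ref{lem:light} and \eqref{eq:decay}, the expected time is therefore at most
\[
O(Mnk^2)+M^{O(1)}e^{-2(1-p)^2d}=O(Mnk^2).
\]
The last assertion follows from \eqref{eq:sizes}.
\end{proof}

\begin{remark}
Peeling remains useful for arbitrary codebooks, where it gives a worst-case time of $O(M^2n)$.
We recall the argument of \cite{KVY}, although nothing here depends on it.
Build $\cG$ by comparing all pairs.
While some output has degree one, match it to its neighbor and delete both nodes.
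These choices are forced, and with a queue they take $O(M^2)$ time in total.
If no nodes remain, the matching is unique.
Otherwise, map each remaining codeword to a different remaining neighbor of its output.
This map has a cycle, and switching $\sigma$ along the cycle gives a second perfect matching.
\end{remark}

\section{Joint List Decoding Identifier}\label{sec:jldi}

On a BSC with $p<1/2$, a most likely permutation is one that minimizes the total Hamming distance between codewords and their assigned outputs.
The next decoder performs this minimization over nearby pairs only.

\vspace{2mm}
\noindent\textbf{Joint List Decoding Identifier (JLDI)} \cite{KVY}.

\noindent\textsc{Input}: The code $\cC$, a radius $R$, and the outputs $\vy_1,\ldots,\vy_M\in\{0,1\}^n$.

\noindent\textsc{Output}: A permutation, or \textsc{Failure}.
\begin{enumerate}[(1)]
\item Form the bipartite graph $\cH$ that joins $\vx_i$ to $\vy_j$, at cost $d_H(\vx_i,\vy_j)$, whenever this cost is at most $R$.
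\item Return a minimum-cost perfect matching of $\cH$, or \textsc{Failure} if $\cH$ has no perfect matching.
\end{enumerate}
\vspace{2mm}

With $R=n$, this is the exact decoder, called the \emph{Joint Minimum-Distance Decoding Identifier} (JMDI) in \cite{KVY}.
By (F2), JMDI takes $O(M^3+M^2n)$ time for any codebook.

\subsection{Reed-Muller Codes}

\begin{theorem}\label{thm:bsc}
Fix $r\ge1$, $0\le p<\rho<1/2$ and $\epsilon>0$, and send $\RM(r,m)$ through a ${\rm BSC}(p)$.
Then JLDI with radius $R=\rho n$, implemented with {\rm(F2)} and {\rm(F3)}, takes $O(M^{2+\epsilon})$ time on every input. Moreover,
\begin{equation}\label{eq:success}
\prob{\text{JLDI and JMDI both return }\sigma}\ \ge\ 1-M^2e^{-2(\rho-p)^2d}\ \longrightarrow\ 1.
\end{equation}
In particular, $\prob{\text{JLDI returns }\sigma\mid\text{JMDI returns }\sigma}\to1$.
\end{theorem}

The statement of \cite[Theorem 8]{KVY} is the case $p<\rho<2^{-r}$.
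To bound the size of $\cH$, we use the following lemma, proved in Section~\ref{sec:list}.
Recall that $K=|\RM(r-1,m)|$.

\begin{lemma}\label{lem:list}
Let $1\le r\le m$ and $0\le\rho<1/2$, and let $t$ be an integer with $e^{-2(1/2-\rho)^2t}\le2^{-r-2}$.
Then every word $\vy\in\bbF_2^n$ is within distance $\rho n$ of at most $2K^t$ codewords of $\RM(r,m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
For Step 1, we compute distances in the standard way for linear codes~\cite{BS}.
Given an output $\vy$, let $F(g)$ be the sum of $(-1)^{\vy(v)}$ over the positions $v$ at which the column of $G$ equals $g$. Then
\[
\widehat F(u)=\sum_v(-1)^{\vy(v)+(uG)(v)}=n-2d_H(uG,\vy).
\]
So one use of (F3) per output builds $\cH$ in $O(M^2\log M)$ time.
For Step 2, take the least $t$ allowed in Lemma~\ref{lem:list}, which depends only on $r$ and $\rho$.
By \eqref{eq:sizes}, the graph $\cH$ has at most $2K^tM=M^{1+o(1)}$ edges, and so (F2) takes $M^{2+o(1)}$ time.

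Next, suppose that the noise is $\rho$-light.
Taking $\vc$ to be the all-ones codeword gives $|N_i|<\rho n$ for all $i$, so $\cH$ contains the matching $\sigma$.
Also, since $\rho<1/2$, every nonzero $\vc\in\cC$ satisfies
\[
d_H(\vx_i+\vc,\vy_{\sigma(i)})-d_H(\vx_i,\vy_{\sigma(i)})=|\supp(\vc)|-2\,|N_i\cap\supp(\vc)|>0.
\]
Thus $\sigma$ uses the strictly cheapest edge at every output.
It is therefore the only minimum-cost perfect matching, both in $\cH$ and in the complete bipartite graph.
Now \eqref{eq:success} follows from Lemma~\ref{lem:light} and \eqref{eq:decay}.
Finally, the conditional probability is at least the joint one.
\end{proof}

\subsection{Proof of the List-Size Bound}\label{sec:list}

We construct a random word $\vz$ that has a fair chance of landing very near any given codeword in the list.
All words are viewed as functions on $\bbF_2^m$.

\begin{proof}[Proof of Lemma~\ref{lem:list}]
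Choose directions $a_1,\ldots,a_t\in\bbF_2^m$ and guesses $h_1,\ldots,h_t\in\RM(r-1,m)$, all uniformly and independently.
Breaking ties in favor of $0$, set
\[
\vz(v)\triangleq\operatorname*{majority}_{1\le s\le t}\ \big(\vy(v+a_s)+h_s(v)\big).
\]
For $\vx\in\RM(r,m)$, let $A_{\vx}$ be the event that $d_H(\vx,\vz)<d/2$.
These events are pairwise disjoint.
So it suffices to show that $\prob{A_{\vx}}\ge1/(2K^t)$ whenever $d_H(\vx,\vy)\le\rho n$.

Fix such a codeword $\vx$.
For each $a$, the derivative $v\mapsto\vx(v+a)+\vx(v)$ lies in $\RM(r-1,m)$, because the terms of degree $r$ cancel.
Let $B$ be the event that, for every $s$, the guess $h_s$ is the derivative of $\vx$ in direction $a_s$.
Whatever the directions are, $B$ has probability $K^{-t}$.
Hence, given $B$, the directions are still uniform and independent.

Now condition on $B$ and fix $v$.
The $s$-th vote equals $\vx(v)$ unless $\vx$ and $\vy$ differ at $v+a_s$.
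So the $t$ votes are wrong independently, each with probability at most $\rho$.
By (F1), we have $\vz(v)\ne\vx(v)$ with probability at most $e^{-2(1/2-\rho)^2t}\le2^{-r-2}$.
Summing over $v$, the conditional mean of $d_H(\vx,\vz)$ is at most $2^{-r-2}n=d/4$.
Markov's inequality gives $\prob{A_{\vx}\mid B}\ge1/2$, and so $\prob{A_{\vx}}\ge1/(2K^t)$.
\end{proof}

\begin{remark}
The closest earlier argument is \cite[Theorem 14]{KL}, which assumes $r\ge2$.
There, each codeword is described by its own directions, derivatives and rounded weights.
Counting the directions costs a power of $n$, which we could not afford when $r=1$ and $M=2n$.
Above, one random choice of directions serves the whole list, and no weights are needed.
\end{remark}

\section{Discussion and Future Work}\label{sec:discussion}

We end with three comments on the scope of the argument.
\begin{itemize}
\item \emph{Exact decoding on average}.
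Lemma~\ref{lem:list} is needed only for the worst-case guarantee.
After computing all distances, assign each output to a nearest codeword.
If this assignment is a bijection, it is a minimum-cost perfect matching.
Otherwise, run the Hungarian method on the complete graph.
The second case cannot occur when the noise is $\frac12$-light.
So, by Lemma~\ref{lem:light} and \eqref{eq:decay}, JMDI itself can be run in $O(M^{2+\epsilon})$ expected time for fixed $r$ and fixed $p<1/2$.

\item \emph{Lower-order factors}.
Our proof bounds the time of JLDI by $O(M^2(K^t+\log M))$.
When $\rho<2^{-r}$, the theorems of \cite{GKZ,BL} replace $K^t$ by a constant.
This does not change the exponent of $M$, but it may matter at practical lengths.

\item \emph{Growing order}.
Our $t$ grows with $r$, and \eqref{eq:decay} fails for Reed-Muller codes of positive rate.
It would be interesting to know whether almost quadratic joint decoding on the BSC is possible for those codes.
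\end{itemize}

\end{document}
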